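# Derandomized Sensing in Gaussian Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

How many fixed sensors does it take to replace $k$ sensors that are placed at random? Does the answer depend on how many things an adversary might ask us to estimate? We answer both questions for jointly Gaussian readings. For any distribution over deployments of $k$ sensors, the union of $O(\log k)$ independent draws comes within a factor $1+\varepsilon$ of both the mean and the median loss of the distribution, *for all targets simultaneously*. Targets may depend nonlinearly on the field, and the loss is mean squared error or conditional entropy. The hidden constant depends only on $\varepsilon$ and the failure probability. Conversely, $\Omega(k\log k)$ fixed sensors can be necessary. For linear targets we find the leading constant: matching the expected variance within a fixed factor $C>1$ takes $(1+o(1))k\log_C k$ sensors in the worst case. We also give tight bounds for sensors with bounded signal-to-noise ratio and for binary sensors.

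## 1 Introduction

Consider monitoring a lake with a few robotic sensors. We may later be asked for the acidity at one location, for its maximum over a bay, or for whether a legal threshold has been crossed. An adversary who knows where the sensors are will pick the question that they answer worst. Krause, Roper and Golovin [2011] proposed to counter such adversaries by randomizing the deployment. They showed that at equal budgets randomization can help by an unbounded factor, and asked how large its benefit is. In their Gaussian process experiment, 10 randomized sensors did about as well as 20 fixed ones.

We determine this exchange rate in the worst case. If the adversary has a finite set $\mathcal I$ of questions, a union bound shows that $O(\log|\mathcal I|)$ draws from a randomized strategy together match its median performance. This says nothing about an adversary who may ask for any linear functional of the field, let alone any function of it.

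Our main result is that **for Gaussian readings, the size of the adversary's strategy set does not matter**. Under squared error or conditional entropy, $O(\log k)$ draws suffice for all targets at once, up to a factor $1+\varepsilon$. The bound does not involve the number of locations, the dimension of the field or the noise level, and it needs no submodularity. The deployments may obey any constraint. For example, one robot on a random route with $k$ stops can be replaced by $O(\log k)$ robots on fixed routes.

The logarithm is necessary, even if the fixed sensors may be chosen individually. The Gaussian assumption is also needed: for general binary readings under squared error, the answer is $\Theta(k^2)$ sensors instead of $\Theta(k\log k)$.

## 2 The Derandomization Problem

Each location $s$ in a finite set $\mathcal V$ has a reading $X_s$, which includes any measurement noise. A *randomized strategy* is a distribution $P$ over sets $\mathcal A\subseteq\mathcal V$ of size at most $k$. A *target* $Z$ is a random variable on the same probability space as the readings. Its loss given an observation $Y$ is

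$$L_Z(Y)=\mathbb E\,\|Z-\mathbb E[Z\mid Y]\|^2\qquad\text{or}\qquad L_Z(Y)=H(Z\mid Y).$$

In the first case $Z$ is any square-integrable random vector. In the second it is any variable with finitely many values. Neither loss decreases if $Y$ is replaced by a function of $Y$ and independent noise.

Write $L_Z(\mathcal A)=L_Z(X_{\mathcal A})$. We compare a fixed set with the mean and the $p$-quantile of the randomized loss,

$$\mu(Z)=\mathbb E_{\mathcal A\sim P}L_Z(\mathcal A),\qquad q_p(Z)=\min\{t: P(L_Z(\mathcal A)\le t)\ge p\}.$$

Matching $q_p$ means always achieving the accuracy that $P$ achieves with probability $p$.

Except in Section 4.3, the readings are jointly Gaussian. After centering, $X_s=\langle x_s,G\rangle$ for a standard Gaussian vector $G\in\mathbb R^d$. For a subspace $W$, let $\Pi_W$ be the orthogonal projection onto it and let $Q_W=I-\Pi_W$. Observing $X_{\mathcal A}$ is equivalent to observing the projection of $G$ onto $W_{\mathcal A}=\operatorname{span}\{x_s:s\in\mathcal A\}$. We abbreviate $\Pi_{W_{\mathcal A}}$ and $Q_{W_{\mathcal A}}$ to $\Pi_{\mathcal A}$ and $Q_{\mathcal A}$.

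A *linear target* is a scalar that is jointly Gaussian with the readings, measured by squared error. Its loss is $\|Q_{\mathcal A}u\|^2$ for some $u\in\mathbb R^d$, plus a nonnegative constant. The constant only helps in multiplicative comparisons, so we ignore it in upper bounds.

## 3 The OVERLAY Algorithm

OVERLAY draws $\mathcal A_1,\dots,\mathcal A_r$ independently from $P$ and deploys $\mathcal S=\mathcal A_1\cup\dots\cup\mathcal A_r$. It needs no knowledge of the covariance or of the targets. Throughout, $p,\varepsilon\in(0,1]$, $\delta\in(0,1)$, $\Gamma=\ln\frac{2k}{p\varepsilon\delta}$, and $c$ is a sufficiently large absolute constant.

**Theorem 1.** *Suppose the readings are jointly Gaussian and $r\ge c\,\Gamma/(p\varepsilon^2)$. With probability at least $1-\delta$, the set $\mathcal S$ satisfies*

$$L_Z(\mathcal S)\le(1+\varepsilon)\min\{\mu(Z),\,q_p(Z)\}$$

*simultaneously for all targets $Z$ and both losses.*

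In particular, against any family of targets, the worst-case loss of $\mathcal S$ is at most $1+\varepsilon$ times the worst-case expected loss of $P$. The theorem also covers detection. The least probability of misjudging whether an event occurred lies between the squared error of its indicator and twice that error. So the same guarantee holds for the error probability of every event, with factor $2(1+\varepsilon)$.

For linear targets fewer draws are needed.

**Theorem 2.** *Suppose the readings are jointly Gaussian. Each of the following holds with probability at least $1-\delta$, simultaneously for all linear targets.*

*(a) For fixed $C>1$ and $\delta$, a number $r=\log_Ck+O(\log\log k)$ of draws gives $L_Z(\mathcal S)\le C\mu(Z)$.*

*(b) If $r\ge c\,\Gamma/(p\varepsilon)$, then $L_Z(\mathcal S)\le(1+\varepsilon)q_p(Z)$.*

The idea behind Theorem 1 is to put a *virtual sensor* between $P$ and $\mathcal S$. This is a noisy linear observation of the whole field, which we never have to build. It is informative enough that a draw from $P$ adds little to it, yet it adds little to $\mathcal S$. Both properties concern only covariance matrices, and Gaussian functional inequalities extend them to all targets.

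### 3.1 Sums of Random Subspaces

**Lemma 3.** *Let $W$ be a random subspace of $\mathbb R^d$ with finitely many values and dimension at most $k$. Let $F=W_1+\dots+W_r$ be the sum of $r\ge2$ independent copies. For $C>1$,*

$$\Pr[\,Q_F\not\preceq C\,\mathbb EQ_W\,]\le\frac{k\,r\ln r}{g(C^{r-1})},\qquad g(t)=t-1-\ln t.$$

*Proof.* The kernel of $\bar Q=\mathbb EQ_W$ lies in every possible $W$. Restricting to its orthogonal complement, we may assume that $\bar Q$ is invertible. Put

$$M_j=\bar Q^{-1/2}Q_{W_j}\bar Q^{-1/2},\qquad N_j=\left(1-\tfrac1r\right)M_j+\tfrac1rI,\qquad Y=\sum_j\log N_j.$$

We have $\mathbb EN_j=I$. Applying the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ to one summand at a time gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$.

The matrix $M_j$ differs from $\bar Q^{-1}\succeq I$ by a matrix of rank at most $k$. So at most $k$ eigenvalues of $N_j$ are below 1, and none is below $1/r$. Hence $-\operatorname{tr}Y\le kr\ln r$, and

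$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le kr\ln r.\tag{1}$$

Now $M=\bar Q^{-1/2}Q_F\bar Q^{-1/2}$ satisfies $M\preceq M_j$ for every $j$. Since the logarithm is operator monotone,

$$r\log\left(\left(1-\tfrac1r\right)M+\tfrac1rI\right)\preceq Y.$$

If $M\not\preceq CI$, then $Y$ has an eigenvalue of at least $r\ln((1-\frac1r)C+\frac1r)\ge(r-1)\ln C$. The function $e^y-1-y$ is nonnegative and increases for $y\ge0$. The trace in (1) is therefore at least $g(C^{r-1})$, and Markov's inequality finishes the proof. □

Since $g(t)\ge t/2$ for $t\ge6$, the lemma proves Theorem 2(a). It also shows that for $a\in(0,1)$ and $C\ge1+a$, failure probability $\delta$ is reached with

$$r=O\!\left(\frac1a\ln\frac{2k}{a\delta}\right).\tag{2}$$

Further draws only decrease $Q_F$.

### 3.2 The Virtual Sensor

We describe the virtual sensor by the posterior covariance $\Lambda$ that it leaves.

**Lemma 4.** *Let $W$ and $F$ be as in Lemma 3, and let $\eta,\alpha\in(0,1)$. Take $r$ at least as large as in (2), with $a=\eta\alpha$. There is a deterministic matrix $0\preceq\Lambda\preceq I$ such that*

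*(i) $\mathbb E\,\Pi_{\Lambda^{1/2}W}\preceq\eta I$, and*

*(ii) $(1-\alpha)Q_F\preceq\Lambda$ with probability at least $1-\delta$.*

*Proof.* Let the columns of $U_W$ be an orthonormal basis of $W$. For $\sigma>0$, maximize

$$\eta\ln\det\Lambda-\mathbb E\ln\det(\sigma I+U_W^\top\Lambda U_W)\qquad\text{over }0\prec\Lambda\preceq I.$$

The second term is bounded, and the first tends to $-\infty$ as $\Lambda$ becomes singular. So a maximizer $\Lambda$ exists. Set

$$T_W=\Lambda^{1/2}U_W,\qquad B_W=T_W(\sigma I+T_W^\top T_W)^{-1}T_W^\top,\qquad\bar B=\mathbb EB_W.$$

The singular value decomposition of $T_W$ gives

$$0\preceq B_W\preceq\Pi_{\Lambda^{1/2}W},\qquad\|(I-B_W)T_W\|\le\sqrt\sigma/2.\tag{3}$$

*Optimality conditions.* The gradient $D$ of the objective at $\Lambda$ satisfies $\Lambda^{1/2}D\Lambda^{1/2}=\eta I-\bar B$. Every direction $-vv^\top$ is feasible, so $D\succeq0$. The direction $I-\Lambda$ is feasible, so $\operatorname{tr}D(I-\Lambda)\le0$, which forces $D(I-\Lambda)=0$.

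Thus $D$ is supported on $K=\ker(I-\Lambda)$, and $\bar B=\eta I-D$. In particular, $\bar B$ preserves $K$, is positive semidefinite there, and equals $\eta I$ on $K^\perp$. We obtain

$$\eta(I-\Lambda)\preceq\bar B\preceq\eta I.\tag{4}$$

*Sampling.* Apply Lemma 3 to the random subspace $\Lambda^{1/2}W$, with $C=1/(1-\eta\alpha)$. With probability at least $1-\delta$, every $\zeta\perp\Lambda^{1/2}F$ satisfies $\zeta^\top\mathbb E\Pi_{\Lambda^{1/2}W}\,\zeta\le\eta\alpha\|\zeta\|^2$. By (3) and (4), every such $\zeta$ has $\zeta^\top\Lambda\zeta\ge(1-\alpha)\|\zeta\|^2$.

Given $u\in\mathbb R^d$, let $\xi=Q_Fu$ and $\zeta=\Lambda^{-1/2}\xi$. Then $\zeta\perp\Lambda^{1/2}F$, so $\xi^\top\Lambda^{-1}\xi\le\|\xi\|^2/(1-\alpha)$. By Cauchy–Schwarz,

$$\|\xi\|^4=\langle u,\xi\rangle^2\le(u^\top\Lambda u)(\xi^\top\Lambda^{-1}\xi)\le\frac{(u^\top\Lambda u)\|\xi\|^2}{1-\alpha}.$$

This proves (ii) for each $\sigma$.

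*Removing the regularization.* Let $\sigma\to0$ along a sequence on which $\Lambda$ and all the $B_W$ converge. There are finitely many outcomes $(W_1,\dots,W_r)$, so we may also assume that the set of outcomes satisfying (ii) is constant along the sequence. Then (ii) holds in the limit.

By (3), each limiting $B_W$ is positive semidefinite and acts as the identity on $\Lambda^{1/2}W$. Hence $B_W\succeq\Pi_{\Lambda^{1/2}W}$ in the limit, and (4) gives (i). □

### 3.3 From Covariances to Arbitrary Targets

We need two known contraction properties of Gaussian measures.

**Lemma 5.** *Let $G$ be a standard Gaussian vector, jointly distributed with a target $Z$ in any way. For both losses:*

*(a) If a finitely supported distribution over subspaces $E$ satisfies $\mathbb E\Pi_E\preceq\eta I$, then $\mathbb E_E[L_Z(\emptyset)-L_Z(\Pi_EG)]\le\eta L_Z(\emptyset)$.*

*(b) If $G'$ is standard Gaussian and independent of $(G,Z)$, and $\alpha\in(0,1)$, then $L_Z(\sqrt\alpha\,G+\sqrt{1-\alpha}\,G')\ge(1-\alpha)L_Z(\emptyset)$.*

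*Proof.* For squared error, work one coordinate at a time and expand $f(G)=\mathbb E[Z\mid G]$ in Hermite polynomials. The part of degree $n\ge1$ corresponds to a symmetric $n$-tensor. Conditioning on $\Pi_EG$ applies the projection $\Pi_E^{\otimes n}\preceq\Pi_E\otimes I^{\otimes(n-1)}$ to this tensor. Conditioning on the observation in (b) multiplies it by $\alpha^{n/2}$. The explained variances are therefore at most $\eta\operatorname{Var}f$ on average and $\alpha\operatorname{Var}f$, respectively. Finally, $\operatorname{Var}f\le L_Z(\emptyset)$.

For entropy, let $\gamma$ be the standard Gaussian measure. The entropic form of the geometric Brascamp–Lieb inequality [Carlen and Cordero-Erausquin, 2009; Lehec, 2013] states that if $c_i\ge0$ and $\sum_ic_i\Pi_{E_i}=I$, then every probability measure $\nu$ satisfies

$$\sum_ic_i\,\mathrm{KL}(\Pi_{E_i}\nu\,\|\,\Pi_{E_i}\gamma)\le\mathrm{KL}(\nu\,\|\,\gamma).$$

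It remains true when $\sum_ic_i\Pi_{E_i}\preceq I$, since rank-one terms can complete the sum to $I$. The Gaussian logarithmic Sobolev inequality [Gross, 1975], in its entropy decay form, states that the channel in (b) multiplies $\mathrm{KL}(\nu\|\gamma)$ by at most $\alpha$. Apply both to the law of $G$ given $Z=z$, and average over $z$. The two information gains are at most $\eta I(Z;G)$ and $\alpha I(Z;G)$, and $I(Z;G)\le H(Z)$. □

*Proof of Theorem 1.* Apply Lemma 4 to $W=W_{\mathcal A}$, with $\alpha=\varepsilon/4$ and $\eta=p\alpha$. Fix an outcome $\mathcal S$ for which (ii) holds. This event does not involve any target.

Now let $Z$ be any target, and let $G'$ be a standard Gaussian vector independent of $(G,Z)$. Define

$$Y_\Lambda=(I-\Lambda)^{1/2}G+\Lambda^{1/2}G',\qquad\tilde G=\Lambda^{1/2}G-(I-\Lambda)^{1/2}G'.$$

These are independent standard Gaussian vectors, and $G=(I-\Lambda)^{1/2}Y_\Lambda+\Lambda^{1/2}\tilde G$. The virtual sensor reads $Y_\Lambda$.

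*Comparing $P$ with the virtual sensor.* Given $Y_\Lambda$, observing $X_{\mathcal A}$ is equivalent to observing the projection of $\tilde G$ onto $\Lambda^{1/2}W_{\mathcal A}$. By (i), Lemma 5(a) applies conditionally on $Y_\Lambda$. Averaging over $Y_\Lambda$ gives

$$\mathbb E_{\mathcal A}\big[L_Z(Y_\Lambda)-L_Z(Y_\Lambda,X_{\mathcal A})\big]\le\eta L_Z(Y_\Lambda).$$

The bracket is nonnegative and at least $L_Z(Y_\Lambda)-L_Z(\mathcal A)$. Its mean is therefore at least $L_Z(Y_\Lambda)-\mu(Z)$, and also at least $p\,(L_Z(Y_\Lambda)-q_p(Z))$. Since $\eta=p\alpha$,

$$\min\{\mu(Z),q_p(Z)\}\ge(1-\alpha)L_Z(Y_\Lambda).\tag{5}$$

*Comparing the virtual sensor with $\mathcal S$.* Let $\Lambda'=(1-\alpha)Q_{\mathcal S}$ and define $Y_{\Lambda'}$ in the same way. By (ii), $I-\Lambda\preceq I-\Lambda'$. So $(I-\Lambda)^{1/2}=R(I-\Lambda')^{1/2}$ for some matrix $R$ of norm at most 1.

Take a fresh standard Gaussian vector $G''$. Conditionally on $(G,Z)$, the vector $RY_{\Lambda'}+(I-RR^\top)^{1/2}G''$ is Gaussian with mean $(I-\Lambda)^{1/2}G$ and covariance $I-R(I-\Lambda')R^\top=\Lambda$. Thus $Y_\Lambda$ can be simulated from $Y_{\Lambda'}$. Moreover,

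$$Y_{\Lambda'}=\Pi_{\mathcal S}G+\sqrt\alpha\,Q_{\mathcal S}G+\sqrt{1-\alpha}\,Q_{\mathcal S}G'.$$

Applying Lemma 5(b) in $W_{\mathcal S}^\perp$, conditionally on $\Pi_{\mathcal S}G$, we get

$$L_Z(Y_\Lambda)\ge L_Z(Y_{\Lambda'})\ge(1-\alpha)L_Z(\mathcal S).\tag{6}$$

The theorem follows from (5), (6) and $(1-\varepsilon/4)^{-2}\le1+\varepsilon$. □

### 3.4 The Optimal Rate for Linear Targets

*Proof of Theorem 2(b).* Let $q(u)$ be the $p$-quantile of $\|Q_{\mathcal A}u\|^2$. We split the draws into stages $i=0,\dots,n$, where $n=\lceil\log_2(1/\varepsilon)\rceil$. Each stage may fail with probability $\delta/(n+1)$. We show that the union $\mathcal S_i$ after stage $i$ satisfies

$$\|Q_{\mathcal S_i}u\|^2\le(1+2^{-i})q(u)\quad\text{for all }u.\tag{7}$$

Theorem 1 gives the case $i=0$ with $O(\Gamma/p)$ draws.

Assume (7), and let a *block* $\mathcal B$ be the union of $b=\lceil2/p\rceil$ fresh draws. For each $u$, with probability at least $3/4$, one of these draws has loss at most $q(u)$. Hence

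$$\mathbb E\|Q_{\mathcal S_i\cup\mathcal B}u\|^2\le(1+2^{-i}/4)q(u)\quad\text{for all }u.$$

Apply Lemma 3 inside $W_{\mathcal S_i}^\perp$ to the subspace $Q_{\mathcal S_i}W_{\mathcal B}$, which has dimension at most $bk$, with $C=1+2^{-i}/8$. Since $(1+2^{-i}/4)(1+2^{-i}/8)\le1+2^{-i-1}$, bound (2) shows that $O(2^i\Gamma)$ blocks give (7) for $i+1$. Summing over the stages gives $O(\Gamma/(p\varepsilon))$ draws. □

## 4 The Price of a Fixed Deployment

OVERLAY uses at most $rk$ sensors. This section takes up three questions:

1. Can we do better by choosing sensors individually?
2. How does the answer change with the noise level?
3. What happens when the readings are not Gaussian?

### 4.1 Matching Lower Bounds

**Theorem 6.** *Fix $C>1$ and $p\in(0,1)$, and let $k\to\infty$. For each of the following, there are Gaussian readings and a strategy with $k$ sensors for which it holds.*

*(a) If $L_Z(\mathcal S)\le C\mu(Z)$ for all linear targets, then $|\mathcal S|\ge(1-o(1))k\log_Ck$.*

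*(b) If $L_Z(\mathcal S)\le Cq_p(Z)$ for all linear targets, then $|\mathcal S|\ge(1-o(1))(\lceil1/p\rceil-1)\,k\log_Ck$.*

Part (a) matches Theorem 2(a), including the leading constant. For $C=1+\varepsilon$, part (b) is $\Omega(k\log k/(p\varepsilon))$, which matches Theorem 2(b). The proof combines a set system that is hard to cover with secret sharing, which makes partial deployments useless.

*Proof.* Fix $\beta\in(0,1/C)$ and $\tau\in(0,1)$. Let $N=\lfloor k/\ln k\rfloor$ and $t=\lfloor(1-\tau)\log_{1/\beta}N\rfloor$. Choose sets $J_1,\dots,J_N\subseteq[N]$, including each point in each set independently with probability $1-\beta$. For $R\subseteq[N]$, let $U_R=[N]\setminus\bigcup_{j\in R}J_j$.

There are $e^{O(\log^2N)}$ sets $R$ with $|R|\le t+1$, and each has $\mathbb E|U_R|\ge\beta N^\tau$. By the Chernoff bound, we can fix the sets $J_j$ so that

$$|U_R|=(1+o(1))N\beta^{|R|}\quad\text{uniformly for }|R|\le t+1.\tag{8}$$

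Let all $\theta_i$ and $\xi_{j,h}$ be independent standard Gaussians. Deployment $j\in[N]$ consists of $k$ sensors of its own, with readings

$$X_{j,s}=\sum_{i\in J_j}\theta_is^{k-i}+\lambda\sum_{h=0}^{k-N-1}\xi_{j,h}s^h,\qquad s=1,\dots,k.$$

By polynomial interpolation, a full deployment reveals $\theta_i$ for $i\in J_j$. It reveals nothing about the other $\theta_i$. Let $P$ be uniform over the deployments.

Call a deployment *heavy* if $\mathcal S$ contains more than $k-N$ of its sensors. Suppose there are at most $t$ heavy deployments, and let $R$ be a set of size $t$ containing them. Consider the target

$$Z=|U_R|^{-1/2}\sum_{i\in U_R}\theta_i.$$

Reveal all $\theta_i$ with $i\notin U_R$ and all $\xi_{j,h}$ with $j\in R$. These determine the readings of the deployments in $R$. As $\lambda\to\infty$, the other readings in $\mathcal S$, divided by $\lambda$, converge to combinations of the remaining $\xi_{j,h}$. These combinations are linearly independent by the Vandermonde determinant. The limiting observations are independent of $Z$, so $L_Z(\mathcal S)\to1$. There are finitely many sets $\mathcal S$, so one value of $\lambda$ ensures $L_Z(\mathcal S)\ge1-1/k$ in all such cases.

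By (8), each deployment $j\notin R$ leaves variance $|U_{R\cup\{j\}}|/|U_R|=\beta+o(1)$. These deployments have total probability $1-o(1)$. So $\mu(Z)=\beta+o(1)$, and $\mathcal S$ violates the guarantee in (a). Any valid set thus has more than $t(k-N)$ sensors. Letting $\tau\to0$ and $\beta\to1/C$ proves (a).

For (b), take $m=\lceil1/p\rceil-1$ independent copies of the model, and let $P$ be uniform over all $mN$ deployments. The target above, in any one copy, has variance $\beta+o(1)$ with probability $(1-o(1))/m>p$. So every copy needs more than $t$ heavy deployments. □

### 4.2 Bounded Signal-to-Noise Ratio

Suppose $X_s=\langle a_s,\theta\rangle+N_s$, where the vector $\theta$ and the noise terms $N_s$ are independent standard Gaussians. Suppose also that $\|a_s\|^2\le\rho$ for some $\rho\ge1$. Call $\langle u,\theta\rangle$ a *signal target*.

**Theorem 7.** *In this model, some set of $O(\rho k/(p\varepsilon^2))$ sensors has squared error at most $(1+\varepsilon)q_p(Z)$ for all signal targets. For $p=1/2$ and $\varepsilon=1$, the worst-case number of sensors needed is $\Theta(k\min\{\rho,\log k\})$.*

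*Proof.* **Upper bound.** The loss of $\langle u,\theta\rangle$ is $u^\top J_{\mathcal A}^{-1}u$, where $J_{\mathcal A}=I+\sum_{s\in\mathcal A}a_sa_s^\top$. Let

$$w_s=\min\{1,P(s\in\mathcal A)/p\},\qquad J=I+\sum_sw_sa_sa_s^\top,$$

so that $\sum_sw_s\le k/p$. Given the event that the loss is at most $q_p$, the mean of $J_{\mathcal A}$ is at most $J$. Jensen's inequality gives $q_p(\langle u,\theta\rangle)\ge u^\top J^{-1}u$. It suffices to find a small set with $J_{\mathcal S}\succeq(1-\varepsilon/2)J$.

Kyng, Luh and Song [2020] prove that for any vectors $v_s$ and independent, finitely supported real variables $\xi_s$, some outcome satisfies

$$\Big\|\sum_s(\xi_s-\mathbb E\xi_s)v_sv_s^\top\Big\|\le4\,\Big\|\sum_s\operatorname{Var}(\xi_s)\|v_s\|^2v_sv_s^\top\Big\|^{1/2}.\tag{9}$$

Let $K=256\rho/\varepsilon^2$. If $Kw_s\ge1$, set $\xi_s=w_s$. Otherwise let $K\xi_s$ be Bernoulli with mean $Kw_s$. Take $v_s=(J^{-1/2}a_s,\sqrt{p/k})$. Then $\operatorname{Var}\xi_s\le w_s/K$, $\|v_s\|^2\le2\rho$ and $\|\sum_sw_sv_sv_s^\top\|\le2$. So the right side of (9) is at most $\varepsilon/2$.

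Let $\mathcal S=\{s:\xi_s>0\}$. Since $\xi_s\le1$, the upper left block of (9) gives $J_{\mathcal S}\succeq(1-\varepsilon/2)J$. The last diagonal entry gives $\sum_s\xi_s\le2k/p$. Every nonzero $\xi_s$ is at least $1/K$, so $|\mathcal S|\le2Kk/p$. The bound $O(k\log k)$ comes from Theorem 2.

**Lower bound.** Let $n=4^\ell$ be the largest power of 4 not exceeding $k$, and assume $\ell\ge3$. There is an $n\times(2^\ell-1)$ sign matrix in which a random row has 4-wise independent uniform entries [Alon *et al.*, 1986]. Divide it by $\sqrt n$ to get a matrix $B$ with orthonormal columns, indexed by the nonzero $x\in\mathbb F_2^\ell$. The fourth moment bound $\|Bz\|_4^4\le3\|z\|^4/n$ and Cauchy–Schwarz give $\|B_T\|^2\le1/2$ for every set $T$ of at most $n/12$ rows.

For each $y\in\mathbb F_2^\ell$, create a deployment of $n$ sensors reading

$$2BD_y\theta+\sqrt{\rho/2}\,(I-BB^\top)\omega_y+N_y.$$

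Here $D_y$ is the diagonal indicator matrix of $\{x:\langle x,y\rangle=1\}$, and the independent standard Gaussian vectors $\omega_y$ count as part of the signal. Each sensor has signal variance at most $4\cdot2^{-\ell}+\rho/2\le\rho$. Applying $B^\top$ to a full deployment yields $2D_y\theta$ plus standard noise. For uniform $y$, therefore, $q_{1/2}(\theta_x)\le1/5$ for every $x$.

Call $y$ heavy if $\mathcal S$ contains more than $n/12$ of its sensors. If at least $\ell$ deployments are heavy, then $|\mathcal S|\ge\ell n/12$. Otherwise some $x\ne0$ is orthogonal to all heavy $y$, and their readings do not involve $\theta_x$. Reveal the other coordinates of $\theta$. In every other deployment, the terms involving $\omega_y$ and $N_y$ have covariance at least $(\rho/4)I$ on the selected sensors. The posterior precision of $\theta_x$ is thus at most $1+16|\mathcal S|/(\rho n)$. It must be at least $5/2$, so $|\mathcal S|\ge3\rho n/32$. □

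### 4.3 Binary Readings

**Theorem 8.** *Suppose the readings are bits with an arbitrary joint distribution, and the loss is squared error. For fixed $p$, $\varepsilon$ and $\delta$, OVERLAY with $O(k)$ draws satisfies $L_Z(\mathcal S)\le(1+\varepsilon)q_p(Z)$ for all targets, with probability at least $1-\delta$. Conversely, $\Omega(k^2)$ sensors can be necessary to come within any finite factor of $q_{1/2}$.*

*Proof.* Theorem 2(b) holds for any finitely supported distribution over subspaces of a Euclidean space, since each such distribution arises from Gaussian readings. Apply it to the space of functions of $X_{\mathcal V}$ with the $L^2$ inner product, taking $W_{\mathcal A}$ to be the functions of $X_{\mathcal A}$. This subspace has dimension at most $2^k$, and $\sum_jW_{\mathcal A_j}\subseteq W_{\mathcal S}$. Up to a nonnegative constant, $L_Z(\mathcal A)$ is the squared distance from $\mathbb E[Z\mid X_{\mathcal V}]$ to $W_{\mathcal A}$. This proves the upper bound for scalar targets. The proof of Theorem 2(b) is unchanged if $\|Qu\|^2$ is replaced by a finite sum $\sum_h\|Qu_h\|^2$, which covers vector targets.

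For the lower bound, let $k$ be large and $\ell=\lfloor k/6\rfloor$. By the Gilbert–Varshamov bound, some binary $\ell\times k$ matrix $M$ of rank $\ell$ has no nonzero vector of weight at most $k/4$ in its row space. In a uniformly random solution of $Mx=m$, any $\lfloor k/4\rfloor$ bits are then uniform, whatever $m$ is.

Let an intruder's position $\theta$ be uniform in $\mathbb F_2^\ell$. For $y\in\mathbb F_2^\ell$, set $m_y=\theta$ if $\langle y,\theta\rangle=1$, and $m_y=0$ otherwise. Deployment $y$ reads the $k$ bits of a uniformly random solution of $Mx=m_y$, drawn independently for each $y$ given $\theta$. Let $P$ be uniform. For each $z\ne0$, half of the deployments determine $Z=\mathbf 1[\theta=z]$, so $q_{1/2}(Z)=0$.

Suppose $\mathcal S$ takes more than $k/4$ bits from fewer than $\ell$ deployments. Some $z\ne0$ is orthogonal to all their indices $y$. Then $X_{\mathcal S}$ has the same law under $\theta=z$ as under $\theta=0$, and $L_Z(\mathcal S)>0$. Any valid set therefore has at least $\ell k/4$ sensors. □

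## 5 Related Work

Krause *et al.* [2011] compute near-optimal randomized strategies for finitely many submodular objectives. Krause *et al.* [2008] and Anari *et al.* [2019] obtain fixed solutions by enlarging the budget by a factor that grows logarithmically with the number of objectives. For infinite families, the $\varepsilon$-net theorem [Haussler and Welzl, 1987] replaces this logarithm by a VC dimension. A net contains, for each target, one draw that is good for it. Theorem 1 instead combines readings across draws, and needs no complexity measure of the target family.

Rounding methods in experimental design [Allen-Zhu *et al.*, 2021; Dereziński *et al.*, 2020] compete with the inverse of an averaged information matrix. They need budgets that grow with the dimension or the effective dimension, either of which can be arbitrarily larger than $k$. The upper bound in Theorem 7 is a rounding result of this kind. Calle and Bopardikar [2021] bound Kalman filter covariances when sensors are sampled independently. Krieg and Ullrich [2021] use logarithmic oversampling of independent points for approximation in Hilbert spaces. When the targets are the readings themselves and only the largest variance matters, constant oversampling suffices for a constant-factor guarantee, by the bound of Neumayer and Ullrich [2026] for determinant-maximizing designs. Theorem 6 shows that this does not extend to a guarantee for each linear target.

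Several of our tools come from earlier work. Lemma 3 uses the trace method of Ahlswede and Winter [2002], with the function $e^y-1-y$ that Hsu *et al.* [2012] used to remove the ambient dimension. The optimization in Lemma 4 is a constrained form of the rescaling to radial isotropic position due to Barthe [1998] and Forster [2002]. The constraint $\Lambda\preceq I$ makes the rescaling a posterior covariance, and its optimality conditions give the lower bound in (4). Lemma 5 restates known inequalities. The lower bounds combine standard set cover gap instances with the secret sharing ideas of Shamir [1979] and Ozarow and Wyner [1984].

## 6 Conclusions

For Gaussian readings and a fixed accuracy factor, randomization is worth a factor of $\Theta(\log k)$ in the number of sensors in the worst case. The upper bound holds against an adversary who may choose any target, under squared error or conditional entropy. The lower bound needs only linear targets. For linear targets and large $k$, our bounds also match in their dependence on $p$ and $\varepsilon$. For nonlinear targets, a gap remains between the $1/\varepsilon^2$ of Theorem 1 and the $1/\varepsilon$ of Theorem 6.

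## References

[Ahlswede and Winter, 2002] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 48(3), 2002.

[Allen-Zhu *et al.*, 2021] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Prog.*, 186, 2021.

[Alon *et al.*, 1986] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7(4), 1986.

[Anari *et al.*, 2019] N. Anari, N. Haghtalab, S. Naor, S. Pokutta, M. Singh, and A. Torrico. Structured robust submodular maximization: offline and online algorithms. In *AISTATS*, 2019.

[Barthe, 1998] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134, 1998.

[Calle and Bopardikar, 2021] C. Calle and S. Bopardikar. Probabilistic performance bounds for randomized sensor selection in Kalman filtering. arXiv:2103.11182, 2021.

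[Carlen and Cordero-Erausquin, 2009] E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 19, 2009.

[Dereziński *et al.*, 2020] M. Dereziński, F. Liang, and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. In *AISTATS*, 2020.

[Forster, 2002] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65(4), 2002.

[Gross, 1975] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97(4), 1975.

[Haussler and Welzl, 1987] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[Hsu *et al.*, 2012] D. Hsu, S. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*, 17, 2012.

[Krause *et al.*, 2008] A. Krause, B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *JMLR*, 9, 2008.

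[Krause *et al.*, 2011] A. Krause, A. Roper, and D. Golovin. Randomized sensing in adversarial environments. In *IJCAI*, 2011.

[Krieg and Ullrich, 2021] D. Krieg and M. Ullrich. Function values are enough for $L_2$-approximation. *Found. Comput. Math.*, 21, 2021.

[Kyng *et al.*, 2020] R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 375, 2020.

[Lehec, 2013] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49(3), 2013.

[Neumayer and Ullrich, 2026] S. Neumayer and T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling. arXiv:2609.15556, 2026.

[Ozarow and Wyner, 1984] L. Ozarow and A. Wyner. Wire-tap channel II. *AT&T Bell Labs Tech. J.*, 63(10), 1984.

[Shamir, 1979] A. Shamir. How to share a secret. *Comm. ACM*, 22(11), 1979.
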